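\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}
\title{Committees in the Non-Regular CEO Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in the CEO problem may not convene before they report. We ask what
changes if they may convene in fixed, disjoint committees of size $m$, the
number of committees being unlimited. In the Gaussian problem, this divides the
mean squared error at large sum rate $R$ by $m$. For non-regular observations,
we show that it can change the law of decay. Let the source density on $[0,1]$
be bounded away from zero and infinity. With additive uniform noise, isolated
agents cannot beat order $1/R^2$, whereas the optimal distortion for pairs is
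$\exp(-\sqrt{2R}+O(\log R))$. The same expression holds for every larger fixed
$m$. We find the corresponding constant for a class of bounded noise densities
with two power-law edges and, for uniform noise, also treat growing $m$. The
Clayton copula channel with parameter $1/2<\alpha<1$ has a critical committee
size $m^*=\alpha/(2\alpha-1)$. For $m<m^*$ the distortion is
$R^{-2m^*/(m^*-m)+o(1)}$. For $m\ge m^*$ it is exponentially small in
$\sqrt R$, and we determine the exact constant when $m^*$ is not an integer.
Achievability follows by letting only unusually confident committees speak. The
converse bounds the cost of identifying them at all scales at once.
\end{abstract}

\begin{IEEEkeywords}
multiterminal source coding, encoder cooperation, ancillary statistic, copula,
phase transition
\end{IEEEkeywords}

\section{Introduction}
A chief executive officer (CEO) must estimate the chance of success of each
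project in a large portfolio. She has as many subordinates as she likes, but can
absorb only a limited amount of information from them. Suppose that every
subordinate's opinion is within ten percentage points of the truth, and that
subordinates may talk in pairs before reporting. Once in a while, one member of
a pair believes $40\%$ and the other $59.9\%$. This pair knows that the truth
lies between $49.9\%$ and $50\%$. In a large firm there is nearly always such a
pair, and the others could stay silent. How much is this worth to the CEO, and
would larger meetings be worth more?

Berger, Zhang, and Viswanathan \cite{BZV} introduced the CEO problem and showed
that, for discrete sources, the error decays exponentially in the sum rate $R$.
In the quadratic Gaussian problem the distortion decays as $1/R$ \cite{VB}, with
a constant found by Oohama \cite{Oohama}. Vempaty and Varshney \cite{VV}
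formulated the non-regular problem, in which the support of an observation moves
with the source. They stated a $1/R^2$ law and took the Clayton copula as their
example. Seo and Varshney \cite{SV} considered other distortion measures. In all
of these works the agents are isolated. The usual benchmark is the opposite
extreme, in which all agents convene; the resulting rate loss under Gaussian
noise is bounded in \cite{EG,AKG}. Rate-limited links between encoders are
studied in \cite{KB} and, for the Gaussian CEO problem, in \cite{PRT}.

Small committees offer little in the Gaussian problem. The average of $m$
observations is a sufficient statistic, so by \cite{Oohama} committees of size
$m$ only divide $\lim RD(R)$ by $m$. In other location families, the differences
between observations tell a committee how precise its estimate is. This idea is
due to Fisher \cite{Fisher}, and the uniform example above goes back to Welch
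\cite{Welch}. Transmitting only informative observations is also familiar, as
censoring in distributed detection \cite{RWB}. To our knowledge, the effect of
such self-assessed precision on the CEO tradeoff has not been determined.

We determine it for a class of bounded additive noises and for the Clayton
copula of \cite{VV}. Once committees reach a critical size, the distortion
behaves as $\exp(-c\sqrt R)$. This is faster than every power of $R$, but slower
than the $e^{-2R}$ of full cooperation. The critical size is two for the
additive noises, and can be arbitrarily large for the copula. The main work is a
converse, valid for all block codes, that gives the exact constant $c$ except at
a discrete set of copula parameters.

Sec.~\ref{sec:prob} describes the problem, states the results, and reduces them
to a general coding theorem. Secs.~\ref{sec:direct} and~\ref{sec:converse}
contain the direct and converse proofs, and Sec.~\ref{sec:disc} discusses what
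remains open.

\section{Problem Description and Main Results}
\label{sec:prob}
Logarithms are natural and $x_+=\max(x,0)$. The letters $c,C$ denote positive
constants that may change from line to line.

The source $\{X(t)\}$ is i.i.d.\ on $[0,1]$. Each agent sees it through an
independent copy of a memoryless channel $W(y|x)$. The agents are divided in
advance into $L$ committees of size $m$, and $\bY_i(t)\in\mathbb R^m$ collects
the observations of committee $i$ at time $t$. The committee maps
$\bY_i(1),\ldots,\bY_i(n)$ to a message $M_i$ in a finite set $\mathcal M_i$.
There is no feedback and no communication between committees. The CEO forms
$\hat X(1),\ldots,\hat X(n)$ from the messages. Define
\[
D_m(R)\triangleq\inf\Big\{\frac1n\sum_{t=1}^nE(X(t)-\hat X(t))^2:\
\frac1n\sum_{i=1}^L\log|\mathcal M_i|\le R\Big\},
\]
where the infimum is over $L$, $n$, the encoders, and the decoder. Let
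$R_m(D)\triangleq\inf\{R:D_m(R)\le D\}$. The problem of \cite{VV} is the case
$m=1$. We study two models.

\emph{Bounded noise.} The density of $X$ on $[0,1]$ is bounded away from zero
and infinity, and $Y=X+\omega Z$ with $\omega>0$. The noise $Z$ is independent
of $X$ and has density
\begin{equation}\label{eq:bounded}
w(z)=z^{\gamma_0-1}(1-z)^{\gamma_1-1}g(z),\qquad 0<z<1,
\end{equation}
where $\gamma_0,\gamma_1\ge1$ and $g$ is positive and Lipschitz on $[0,1]$.
Uniform and truncated Gaussian noise have $\gamma_0=\gamma_1=1$. Triangular and
parabolic noise have $\gamma_0=\gamma_1=2$.

\emph{Clayton copula.} As in \cite[Example~1]{VV}, $X$ is uniform,
$1/2<\alpha<1$, and
\[
W(y|x)=(1-\alpha)(xy)^{\alpha-1}(x^\alpha+y^\alpha-1)^{1/\alpha-2},
\qquad (1-x^\alpha)^{1/\alpha}<y<1.
\]

\begin{theorem}\label{thm:bounded}
In the bounded noise model, the following hold.
\begin{enumerate}
\item[(a)] $D_1(R)\ge cR^{-2}$ for $R\ge1$, whereas for every fixed $m\ge2$,
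\[
\log\frac1{D_m(R)}=2\sqrt{\frac R{\gamma_0+\gamma_1}}+O(\log R)
\qquad\text{as }R\to\infty.
\]
\item[(b)] If the noise is uniform then, as $D\to0$ and uniformly in $m\ge2$,
\[
R_m(D)=\frac12\Big(\log\frac1{m^2D}\Big)_+^2
+O\Big(\log\frac1D\,\log\log\frac1D\Big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:clayton}
In the Clayton model, let $m^*=\alpha/(2\alpha-1)$. For fixed $m$ and all large
$R$, the following hold.
\begin{enumerate}
\item[(a)] If $m<m^*$ and $\nu=1-m/m^*$, then
$cR^{-2/\nu}\le D_m(R)\le C(R^{-1}\log R)^{2/\nu}$.
\item[(b)] If $m\ge m^*$, then $c\sqrt R\le\log(1/D_m(R))\le C\sqrt R$.
\item[(c)] If $m>m^*$ and $m^*$ is not an integer, then
\[
\log\frac1{D_m(R)}=2\sqrt{\frac{\alpha R}{(1-\alpha)\lceil m^*\rceil}}+O(\log R).
\]
\end{enumerate}
\end{theorem}

With uniform noise, then, committees as large as $D^{-o(1)}$ need the same sum
rate as pairs to first order. Committees of size $D^{-\eta/2}$, $0<\eta<1$,
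multiply it by $(1-\eta)^2$. For the copula with $\alpha=5/8$, individuals
attain $R^{-10/3+o(1)}$, pairs attain $R^{-10+o(1)}$, and all larger fixed sizes
attain $\exp(-\frac23\sqrt{5R}+O(\log R))$.

The cases with $m=1$ are included as a baseline, which we cannot take from
\cite{VV}. The lower bound there contains the least value of $I(Y;U|X)$ over
nontrivial test channels. This infimum is zero, since a test channel can erase
with probability close to one. Indeed, Theorem~\ref{thm:clayton}(a) shows that
$R^2D_1(R)\to0$ in the Clayton model.

\subsection{A general coding theorem}
Both models are location families: $X=\varphi(\Theta)$, and a one-to-one
function of $Y$ equals $\Theta+Z$, where $Z>0$ is independent of $\Theta$. For
bounded noise, take $\Theta=X/\omega$ and let $\varphi(\theta)$ be
$\omega\theta$ clipped to $[0,1]$. For the copula, put
\[
\gamma=1/\alpha-1,\qquad \beta=1-\gamma=1/m^*,\qquad \Theta=-\alpha\log X,
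\qquad\varphi(\theta)=\min(1,e^{-\theta/\alpha}).
\]
Since $\Pr\{Y\le y|X=x\}=(1-(1-y^\alpha)/x^\alpha)^\gamma$ on the support, we
have $-\log(1-Y^\alpha)=\Theta+Z$ with
\begin{equation}\label{eq:claynoise}
\Pr\{Z\le z\}=(1-e^{-z})^\gamma,\qquad
w(z)=\gamma e^{-z}(1-e^{-z})^{-\beta},\qquad z>0.
\end{equation}
The two sources have the following property, with $J_\epsilon=[0,1/\omega]$ and
$J_\epsilon=[0,\alpha\log(1/\epsilon)]$ respectively.

\begin{property}\label{pr:source}
$\Theta$ has a bounded density and a finite mean, and
$\varphi:\mathbb R\to[0,1]$ is monotone and Lipschitz. For each
$\epsilon\in(0,1/2]$ there is a compact interval $J_\epsilon$, with
$\Pr\{\Theta\notin J_\epsilon\}\le\epsilon$, on which both the density and
$|\varphi'|$ are at least $c\epsilon$.
\end{property}

For a committee with noises $Z_1,\ldots,Z_m$, let $N=\min_jZ_j$ and
$A=(Z_1-N,\ldots,Z_m-N)$. We identify its observation $\bY$ with the equivalent
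pair $(A,\Theta+N)$. The configuration $A$ is thus known to the committee, and
$(A,N)$ is independent of $\Theta$. Given $A=a$, the density of $N$ is
\[
v_a(z)\propto\prod_{j=1}^mw(z+a_j),
\]
which vanishes for $z<0$. The next property says that $v_a$ has a definite width
$\sigma(a)$. We call a committee \emph{confident} when this width is small. For
an interval $Q$, let $3Q$ and $5Q$ be the concentric intervals three and five
times as long.

\begin{property}\label{pr:scale}
There are constants $K\ge1$ and $\nu,\tau\in(0,1]$, and a measurable function
$\sigma(a)\in(0,1]$, such that for almost every $a$,
\begin{align}
\int_Q|v_a(z-h)-v_a(z)|\,dz&\le K\Big(\frac h\ell\Big)^\nu\int_{5Q}v_a(z)\,dz
&&\text{if }0<h\le|Q|=\ell\le\sigma(a),\label{eq:S}\\
\Pr\{N>t\sigma(a)\,|\,A=a\}&\le Kt^{-\tau}&&\text{if }t>0.\label{eq:T}
\end{align}
\end{property}

\begin{theorem}\label{thm:general}
Assume Properties~\ref{pr:source} and~\ref{pr:scale}. The constants below depend
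only on the law of $\Theta$ and on $\varphi,K,\nu,\tau$.
\begin{enumerate}
\item[(a)] Suppose that $\Phi(\ell)\triangleq\Pr\{\sigma(A)\le\ell\}$ is
continuous and positive for $\ell>0$, and let
\[
\Gamma(T)\triangleq2\int_0^T\log\frac1{\Phi(e^{-s})}\,ds.
\]
For every integer $T\ge1$,
\begin{equation}\label{eq:direct}
D_m(\Gamma(T)+CT)\le CTe^{-2T}.
\end{equation}
For every $R\ge C$ and every real $T>0$,
\begin{equation}\label{eq:converse}
D_m(R)<R^{-C}e^{-2T}\quad\Longrightarrow\quad R\ge\Gamma(T)-4T-4.
\end{equation}
\item[(b)] If instead $\sigma\equiv1$, then $D_m(R)\ge cR^{-2/\nu}$ for $R\ge1$.
\end{enumerate}
\end{theorem}

The function $\Gamma$ has a simple reading. At each scale $e^{-s}$, the CEO pays
$\log(1/\Phi(e^{-s}))$ nats to learn which committee is that confident. Under
squared error, she needs on average two such committees per unit of $s$.

\subsection{Observation channels satisfying Property~\ref{pr:scale}}
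With bounded noise, a committee is confident when two members disagree almost as
much as possible. With the copula, it is confident when more than $m^*$ members
nearly agree on the lowest opinion. Below, $\asymp$ means that the ratio lies
between positive constants for $0<\ell\le1$.

\begin{proposition}\label{prop:bounded}
The noise \eqref{eq:bounded} satisfies Property~\ref{pr:scale} with
$\sigma(a)=1-\max_ja_j$ and $\nu=\tau=1$. If $m=1$, then $\sigma\equiv1$. If
$m\ge2$, then $\Phi$ is continuous and
$\Phi(\ell)\asymp\ell^{\gamma_0+\gamma_1}$. For uniform noise and all $m\ge2$,
one can take $K=8$, and $\Phi(\ell)\asymp\min(1,m\ell)^2$ with absolute
constants.
\end{proposition}
\begin{proof}
The support of $v_a$ is $(0,\sigma)$, which gives \eqref{eq:T}. Extend $g$
continuously by constants outside $[0,1]$, and write
$v_a(z)=\psi(z)\prod_jg(z+a_j)$. The product is Lipschitz and bounded away from
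zero and infinity, uniformly in $a$. On $(0,\sigma)$, the function $\psi$ is a
multiple of $\prod_j(z+a_j)^{\gamma_0-1}(1-z-a_j)^{\gamma_1-1}$, and elsewhere
it is zero. It is log-concave, so its total variation on $3Q$ is at most
$2\sup_{3Q}\psi$. The left side of \eqref{eq:S} is therefore at most
$Ch\sup_{3Q}\psi$.

Take $z_0\in3Q\cap(0,\sigma)$ and move a distance of at most $\ell/4$ toward the
farther end of $(0,\sigma)$. Each of $z+a_j$ and $1-z-a_j$ keeps at least half
of its value. Hence $\ell\psi(z_0)\le C\int_{5Q}v_a$, which proves \eqref{eq:S}.
For uniform noise, the two constants in this argument are $2$ and $4$.

Now let $m\ge2$. Then $\sigma=\min_jZ_j+(1-\max_jZ_j)$ has a continuous law, and
for $\ell<1/2$,
\[
\Pr\{Z\le\ell/2\}\Pr\{Z\ge1-\ell/2\}\le\Phi(\ell)
\le m^2\Pr\{Z\le\ell\}\Pr\{Z\ge1-\ell\}.
\]
This gives $\Phi(\ell)\asymp\ell^{\gamma_0+\gamma_1}$. For uniform noise,
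$\sigma$ is a sum of two of the $m+1$ exchangeable spacings, so
$\Phi(\ell)=\Pr\{\mathrm{Bin}(m,\ell)\ge2\}$. This lies between $(m\ell)^2/(4e)$
and $(m\ell)^2$ when $m\ell\le1$, and it increases with $\ell$.
\end{proof}

For the copula we list the entries of $a$ in increasing order,
$0=a_1\le\cdots\le a_m$.

\begin{proposition}\label{prop:clayton}
Consider the noise \eqref{eq:claynoise} with any $\gamma\in(0,1)$ and
$\beta=1-\gamma$. For every $m$ we have $E[N|A]\le1$.
\begin{enumerate}
\item[(i)] If $m\beta<1$, Property~\ref{pr:scale} holds with $\sigma\equiv1$ and
$\nu=1-m\beta$.
\item[(ii)] If $(k-1)\beta<1<k\beta$ for an integer $k\le m$, it holds with
$\sigma(a)=1-e^{-a_k}$ and $\nu=1-(k-1)\beta$. In this case $\Phi$ is continuous
and $\Phi(\ell)\asymp\ell^{k\gamma}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $-w'/w=1+\beta/(e^z-1)$ lies between $\max(1,\beta/z)$ and
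$1+\beta/z$. Writing $v=v_a$, we obtain
\begin{equation}\label{eq:logder}
\max\Big(m,\ \sum_j\frac\beta{z+a_j}\Big)\le-\frac{v'(z)}{v(z)}
\le m+\sum_j\frac\beta{z+a_j},\qquad z>0.
\end{equation}
In particular, $v$ decreases on $(0,\infty)$ and $\Pr\{N>t|A\}\le e^{-t}$. This
gives $E[N|A]\le1$, and also \eqref{eq:T} in case (i).

In both cases, \eqref{eq:logder} gives $-v'/v\le(1-\nu)/z+2m/\sigma$. In case
(ii), this uses $a_j\ge\sigma$ for $j\ge k$. Let $Q=[z_0,z_0+\ell]$. We may
assume $z_0+\ell>0$, since otherwise \eqref{eq:S} is trivial. Put
$z_1=(z_0-h)_+$. Integrating the bound on $-v'/v$ shows that
$v(z_1+th/\ell)\le e^{2m}(\ell/h)^{1-\nu}v(z_1+t)$ for $0<t\le\ell$. Setting $v$
to zero on $(-\infty,z_1)$ does not change the left side of \eqref{eq:S}. By
monotonicity, that side is therefore at most
\[
2\int_{z_1}^{z_1+h}v=\frac{2h}\ell\int_0^\ell v(z_1+th/\ell)\,dt
\le2e^{2m}\Big(\frac h\ell\Big)^\nu\int_{z_1}^{z_1+\ell}v.
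\]
Since $[z_1,z_1+\ell]\subset3Q$, this proves \eqref{eq:S}.

In case (ii), choose $\tau\in(0,1]$ and $t_0\ge4$ with
$k\beta t_0/(t_0+2)\ge1+\tau$. Since $\sigma\ge\frac12\min(a_k,1)$, every
$z\ge t_0\sigma$ satisfies $z\ge t_0a_k/2$ or $z\ge2$. Either way,
\eqref{eq:logder} gives $-zv'(z)/v(z)\ge1+\tau$. Hence
$v(\lambda z)\le\lambda^{-1-\tau}v(z)$ for such $z$ and all $\lambda\ge1$.
Integration yields $\Pr\{N>\lambda t_0\sigma|A\}\le\lambda^{-\tau}$, which
proves \eqref{eq:T}.

Finally, $k\ge2$, so $\sigma$ has a continuous law. If $Z_1,\ldots,Z_k\le\ell$,
then $\sigma\le\ell$, so $\Phi(\ell)\ge(\ell/2)^{k\gamma}$. Conversely, suppose
$\sigma\le\ell\le1/2$. Then $a_k\le2\ell$, and \eqref{eq:T} shows that
$N+a_k\le C\ell$ with conditional probability at least $1/2$. As $N+a_k$ is the
$k$th smallest noise, $\Phi(\ell)\le2\binom mk(C\ell)^{k\gamma}$.
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:bounded} and~\ref{thm:clayton}]
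If $\Phi(\ell)\asymp\ell^\kappa$, then $\Gamma(T)=\kappa T^2+O(T)$. For a large
constant $C'$, take $T=\lfloor\sqrt{R/\kappa}-C'\rfloor$ in \eqref{eq:direct}
and $T=\sqrt{R/\kappa}+C'$ in \eqref{eq:converse}. For large $R$, this gives
\begin{equation}\label{eq:kappa}
R^{-C}e^{-2\sqrt{R/\kappa}}\le D_m(R)\le C\sqrt R\,e^{-2\sqrt{R/\kappa}}.
\end{equation}
The two propositions, together with \eqref{eq:kappa} and
Theorem~\ref{thm:general}(b), now give Theorem~\ref{thm:bounded}(a),
Theorem~\ref{thm:clayton}(c), and the lower bound in
Theorem~\ref{thm:clayton}(a).

For uniform noise, $\Gamma(T)=2(T-\log m)_+^2+O(T)$, and no constant depends on
$m$. Put $T_0=\frac12\log(1/D)$. Taking $T=\lceil T_0+\log T_0\rceil$ in
\eqref{eq:direct} gives the upper bound in Theorem~\ref{thm:bounded}(b), and in
particular $R_m(D)=O(T_0^2)$. The lower bound follows from \eqref{eq:converse}
with $R=R_m(D)+C$ and $T=T_0-C'\log T_0$.

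Theorem~\ref{thm:clayton}(b) follows from part (c) unless $m^*$ is an integer.
In that case, choose $\gamma'\in(0,\gamma)$ such that $1/(1-\gamma')$ is not an
integer. The variable $e^{-Z}$ is $\mathrm{Beta}(1,\gamma)$, and so has the law
of a product of independent $\mathrm{Beta}(1,\gamma')$ and
$\mathrm{Beta}(1+\gamma',\gamma-\gamma')$ variables. Agents who observe the same
$\Theta$ with noise parameter $\gamma'$ can thus simulate our agents by adding
private noise. Some fixed value of that noise does no worse than the average.
Since $m>1/(1-\gamma')$, Proposition~\ref{prop:clayton}(ii) and \eqref{eq:kappa}
apply to those agents, and so $D_m(R)\ge e^{-C\sqrt R}$.

Two upper bounds on the distortion remain: for $m<m^*$, and for $m\ge m^*$ with
$m^*$ an integer. They are proved in Sec.~\ref{sec:small}.
\end{proof}

\section{Direct Coding Theorem}
\label{sec:direct}
We keep the architecture of \cite{VB,VV}, in which quantization is followed by
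Slepian--Wolf coding. Our quantizers, however, send nearly every observation to
a single silence symbol.

\subsection{Quantization with silence}
Committee $i$ is assigned a step $\Delta_i\le1$ and an event $\mathcal E_i$ of
probability $p_i>0$ that is determined by its configuration. At each time it
computes
\[
U_i=\begin{cases}\Delta_i\lceil(\Theta+N_i)/\Delta_i\rceil
&\text{if }\mathcal E_i\text{ occurs (it speaks)},\\
+\infty&\text{otherwise (it is silent)}.\end{cases}
\]
The CEO will use $\hat\Theta=\min_iU_i\ge\Theta$ and
$\hat X=\varphi(\hat\Theta)$, with $\varphi(+\infty)$ defined as a limit. Then
$|\hat X-X|\le C\min(1,\hat\Theta-\Theta)$, and
$\hat\Theta-\Theta\le N_i+\Delta_i$ whenever committee $i$ speaks.

\subsection{Encoding, decoding, and code rate}
The Slepian--Wolf theorem holds for any finite number of sources with countable
alphabets and finite entropy \cite{SW,Cover}. It lets the CEO recover all the
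$U_i$, with vanishing block error probability, at any sum rate above
$H(U_1,\ldots,U_L)$. The distortion is bounded, so decoding errors contribute
nothing in the limit.

An integer-valued variable $S$ satisfies $H(S)\le2E\log(1+|S|)+1$, by comparison
with the law proportional to $(1+|s|)^{-2}$. Let $h\le\min_i\Delta_i$ and
$\tilde\Theta=h\lceil\Theta/h\rceil$. Then $H(\tilde\Theta)\le2\log(1/h)+C$. The
indicator of $\mathcal E_i$ has entropy at most $p_i\log(1/p_i)+p_i$. On
$\mathcal E_i$, the integer $U_i/\Delta_i-\lceil\tilde\Theta/\Delta_i\rceil$ has
modulus at most $2+N_i/\Delta_i$. From
$H(U_1,\ldots,U_L)\le H(\tilde\Theta)+\sum_iH(U_i|\tilde\Theta)$, we obtain
\begin{equation}\label{eq:rate}
H(U_1,\ldots,U_L)\le2\log\frac1h+C+\sum_{i=1}^Lp_i
\Big(\log\frac1{p_i}+2+2E\big[\log(3+N_i/\Delta_i)\,\big|\,\mathcal E_i\big]\Big).
\end{equation}

\subsection{Estimation from layers of committees}
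We prove \eqref{eq:direct}. For $j=0,\ldots,T-1$, put $\Phi_j=\Phi(e^{-j})$.
Layer $j$ consists of $\lceil2/\Phi_j\rceil$ committees that use the step
$e^{-j}$ and speak when $\sigma\le e^{-j}$. The expected number of speakers in
the layer lies between $2$ and $2+\Phi_j$. By \eqref{eq:T}, the conditional
expectations in \eqref{eq:rate} are bounded. With $h=e^{-T}$, the joint entropy
is at most
\[
2T+C+\sum_{j=0}^{T-1}(2+\Phi_j)\Big(\log\frac1{\Phi_j}+C\Big)\le\Gamma(T)+CT,
\]
where we used the monotonicity of $\Phi$.

Let $t_1=K^{1/\tau}$. By \eqref{eq:T}, a committee in layer $j'\ge j$ speaks and
has $N\le t_1e^{-j}$ with probability at least
$\Phi_{j'}(1-e^{-\tau(j'-j)})$. These events are independent across committees.
Hence, for $0\le j\le T$,
\[
\Pr\{\hat\Theta-\Theta>(t_1+1)e^{-j}\}
\le\exp\Big(-2\sum_{j'=j}^{T-1}\big(1-e^{-\tau(j'-j)}\big)\Big)
\le Ce^{-2(T-j)}.
\]
The thresholds $(t_1+1)e^{-j}$ split the possible errors into $T+2$ ranges, each
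of which contributes at most $Ce^{-2T}$ to $E\min(1,\hat\Theta-\Theta)^2$. This
proves \eqref{eq:direct}.

\subsection{The Clayton copula at and below the critical size}
\label{sec:small}
Here all committees use the same step $h\le1/2$ and the same event, either
$\{a_m\le h\}$ or $\{a_m\le h^2\}$. Its probability $p$ is at least
$(h^2/2)^{m\gamma}$. Since $E[N|A]\le1$, the right side of \eqref{eq:rate} is at
most $C(1+Lp)\log(1/h)$.

Suppose $m<m^*$, and let $\nu=1-m\beta$. Use the event $\{a_m\le h\}$. Since $w$
decreases, the normalizing integral of $v_a$ is at most $\int w^m<\infty$. A
committee that speaks therefore has
\[
\Pr\{N\le t|A\}\ge ct\,w(2t)^m\ge ct^\nu,\qquad h\le t\le1.
\]
With $L=\lceil h^{-\nu}/p\rceil$, we get
$\Pr\{\hat\Theta-\Theta>2t\}\le\exp(-c(t/h)^\nu)$ for these $t$. The distortion
is at most $Ch^2$ at sum rate $Ch^{-\nu}\log(1/h)$. Choosing
$h=(C'R^{-1}\log R)^{1/\nu}$ completes Theorem~\ref{thm:clayton}(a).

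Suppose next that $m\ge m^*$ and $m^*$ is an integer. A committee can ignore
members, so assume $m=m^*$. Then $w(z)^m$ is comparable to $1/z$ on $(0,1]$. On
the event $\{a_m\le h^2\}$,
\[
\int_0^h\prod_jw(z+a_j)\,dz\ge c\int_0^h\frac{dz}{z+h^2}\ge c\log\frac1h,
\qquad\int_h^\infty\prod_jw(z+a_j)\,dz\le C\log\frac1h.
\]
Hence $\Pr\{N\le h|A\}\ge c_1>0$ on this event. With
$L=\lceil2\log(1/h)/(c_1p)\rceil$, we get $\Pr\{\hat\Theta-\Theta>2h\}\le h^2$.
The distortion is at most $Ch^2$ at sum rate $C\log^2(1/h)$, which completes
Theorem~\ref{thm:clayton}(b).

\section{Converse Coding Theorem}
\label{sec:converse}
After a reduction to one letter, we condition on the event that no committee is
confident at a given scale. Under this conditioning the CEO cannot estimate much
below that scale. A good code must therefore make the conditioned law of the
messages very different from their true law. We then show that these
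differences, integrated over all scales, are bounded by the sum rate.

\subsection{Reduction to one letter}
The first step is the genie argument of \cite{BZV,VB,VV}.

\begin{lemma}\label{lem:single}
Suppose a code has sum rate at most $R>0$ and distortion $D$, and let
$0<\eta<1$. There are channels $q_i(u|\mathbf y)$ with finite output alphabets,
acting independently on the single-time observations $\bY_i$, and an estimator
$\hat X(U_1,\ldots,U_L)$ based on their outputs, such that
\[
E\iota(\Theta)\le\frac R{1-\eta},\qquad E(X-\hat X)^2\le\frac D\eta,
\qquad\text{where }\ \iota(\theta)\triangleq\sum_iI(\bY_i;U_i|\Theta=\theta).
\]
\end{lemma}
\begin{proof}
Given $\Theta^n$, the observations are independent over time, so
\[
\log|\mathcal M_i|\ge I(\bY_i^n;M_i|\Theta^n)\ge\sum_tI(\bY_i(t);M_i|\Theta^n).
\]
Let $S$ consist of a uniformly chosen time $t$ and all source values at other
times. Given $S$, the messages $U_i=M_i$ arise from the $\bY_i(t)$ through
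independent channels, and $\Theta(t)$ keeps its law. Averaged over $S$, the
quantity $E\iota(\Theta)$ is at most $R$ and the distortion is $D$. By Markov's
inequality, $E\iota(\Theta)\le R/(1-\eta)$ on a set of values of $S$ with
probability at least $\eta$. Some value in this set has distortion at most
$D/\eta$.
\end{proof}

Given an interval $J_\epsilon$ from Property~\ref{pr:source}, let $\hat\theta$
be the point of $J_\epsilon$ whose image under $\varphi$ is nearest to $\hat X$.
Then
\begin{equation}\label{eq:convert}
|\hat X-\varphi(\theta)|\ge c\epsilon|\hat\theta-\theta|,
\qquad\theta\in J_\epsilon.
\end{equation}

\subsection{Committees that are not confident}
Bounding Hellinger distance by conditional information is a standard method in
communication complexity \cite{BJKS,BGMNW}. The version needed here gains a
power of the shift by averaging over the location.

\begin{lemma}\label{lem:diffuse}
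Let $A$ have any law under which \eqref{eq:S} holds and $\sigma(A)\ge\rho>0$
almost surely. For arbitrary channels $q_i$ with finite outputs, let $G_\theta$
be the law of $(U_1,\ldots,U_L)$ given $\Theta=\theta$, and define $\iota$ as
above. There is $c_0=c_0(K,\nu)>0$ such that, for every compact interval $J$,
every estimator $\hat\theta$, every $\delta>0$, and $0<h\le\ell\le c_0\rho$,
\begin{equation}\label{eq:smallball}
\int_JG_\theta\{|\hat\theta-\theta|\le\delta\}\,d\theta
\le6\ell+\frac{2\delta|J|}h
+\Big[50K|J|\Big(\frac h\ell\Big)^\nu\int_J\iota(\theta)\,d\theta\Big]^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
A committee's observation has density $P_\theta(a,y)=v_a(y-\theta)$ with respect
to the product of the law of $A$ and Lebesgue measure. Summing \eqref{eq:S} over
a tiling of the line by intervals of length $\rho$ gives
$\|P_\theta-P_{\theta'}\|_1\le5K(|\theta-\theta'|/\rho)^\nu$ for
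$|\theta-\theta'|\le\rho$. We can therefore choose $c_0$ so that
\begin{equation}\label{eq:overlap}
\int\min(P_\theta,P_{\theta'})\ge\tfrac12\qquad\text{if }|\theta-\theta'|\le5\ell.
\end{equation}

Fix a committee $i$ and an output letter $u$, and set
\[
r=\sqrt{q_i(u|\cdot)},\qquad f_\theta=\int r^2P_\theta,\qquad
\mu_\theta=\int rP_\theta,\qquad s_\theta=\int(r-\mu_\theta)^2P_\theta.
\]
Squared Hellinger distance, without the factor $1/2$, is at most relative
entropy. Thus
\begin{equation}\label{eq:varinfo}
\sum_us_\theta\le\sum_u\int(r-\sqrt{f_\theta})^2P_\theta
\le I(\bY_i;U_i|\Theta=\theta).
\end{equation}
Let $\|\cdot\|_+$ and $\|\cdot\|_-$ be the $L^2$ norms for the positive and
negative parts of $P_\theta-P_{\theta'}$. Removing the common part of the two
densities shows that
$|\sqrt{f_\theta}-\sqrt{f_{\theta'}}|\le\big|\|r\|_+-\|r\|_-\big|$. The two
parts have equal mass, so $\|b\|_+=\|b\|_-$ for every constant $b$. By the
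triangle inequality,
\begin{equation}\label{eq:center}
(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2\le(\|r-b\|_++\|r-b\|_-)^2
\le2\int(r-b)^2|P_\theta-P_{\theta'}|.
\end{equation}

Let $Q$ be an interval of length $\ell$, and let $0<t\le h$. For fixed $(a,y)$,
condition \eqref{eq:S} applied to $y-Q$ gives
$\int_Q|P_{\theta+t}-P_\theta|\,d\theta\le K(h/\ell)^\nu\int_{5Q}P_\theta\,d\theta$.
Together with \eqref{eq:center}, this yields
\begin{equation}\label{eq:local}
\int_Q(\sqrt{f_{\theta+t}}-\sqrt{f_\theta})^2d\theta
\le2K\Big(\frac h\ell\Big)^\nu\int_{5Q}\big[s_\theta+(\mu_\theta-b)^2\big]d\theta.
\end{equation}
For $\theta,\theta'\in5Q$, integrate
$(\mu_\theta-\mu_{\theta'})^2\le2(r-\mu_\theta)^2+2(r-\mu_{\theta'})^2$ against
$\min(P_\theta,P_{\theta'})$. By \eqref{eq:overlap},
$\frac12(\mu_\theta-\mu_{\theta'})^2\le2(s_\theta+s_{\theta'})$. If $b$ is the
average of $\mu_\theta$ over $5Q$, it follows that
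$\int_{5Q}(\mu_\theta-b)^2d\theta\le4\int_{5Q}s_\theta\,d\theta$.

Now sum \eqref{eq:local} over $u$ and $i$, and use \eqref{eq:varinfo}. Squared
Hellinger distance is subadditive over products and dominates the square of the
total variation distance $d_{\rm TV}$. Hence
\[
\int_Qd_{\rm TV}(G_\theta,G_{\theta+t})^2d\theta
\le10K\Big(\frac h\ell\Big)^\nu\int_{5Q}\iota(\theta)\,d\theta.
\]
Write $J=[\theta_0,\theta_1]$. We may assume $|J|>6\ell$. Cover
$J'=[\theta_0+2\ell,\theta_1-3\ell]$ by consecutive intervals $Q$, starting at
its left end. The intervals $5Q$ lie in $J$ and cover almost every point at most
five times. By Cauchy--Schwarz, $\int_{J'}d_{\rm TV}(G_\theta,G_{\theta+t})d\theta$
is at most the last term of \eqref{eq:smallball}. Also, $J'+t$ covers all of $J$
but a set of length at most $6\ell$. The left side of \eqref{eq:smallball} is
therefore at most
\[
6\ell+\int_{J'}G_\theta\{|\hat\theta-\theta-t|\le\delta\}\,d\theta
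+\int_{J'}d_{\rm TV}(G_\theta,G_{\theta+t})\,d\theta.
\]
The average of the middle term over $t\in(0,h]$ is at most $2\delta|J|/h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Apply Lemma~\ref{lem:single} with $\eta=1/2$, and let $J=J_{1/2}$, so that
$\int_J\iota\le CR$. In Lemma~\ref{lem:diffuse}, take $\rho=1$,
$\ell=\min(c_0,|J|/24)$, $h=c'R^{-1/\nu}$, and $\delta=h/8$. If $c'$ is small,
each term on the right of \eqref{eq:smallball} is at most $|J|/4$. Thus
$\Pr\{\Theta\in J,\ |\hat\theta-\Theta|>\delta\}\ge c$, and \eqref{eq:convert}
gives $2D\ge c\delta^2$.
\end{proof}

\subsection{The price of confidence}
The next lemma supplies the exact constant. It is proved in the Appendix.

\begin{lemma}\label{lem:price}
Let $V$ be uniform on $(0,1)$ and let $U$ take finitely many values. Then
\[
\int_0^1\chi^2\big(P_{U|V>p}\,\big\|\,P_U\big)\,\frac{1-p}p\,dp\le I(V;U).
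\]
\end{lemma}

We now prove \eqref{eq:converse}. Take a code with distortion $D$ and sum rate
at most $R$, where $R$ is large. Apply Lemma~\ref{lem:single} with
$\eta=1/(R+1)$, so that
\[
E\iota(\Theta)\le R+1,\qquad E(X-\hat X)^2\le(R+1)D.
\]
Let $J=J_{1/R}$. The density of $\Theta$ on $J$ is at least $c/R$, so
$|J|\le CR$ and $\int_J\iota\le CR^2$.

The variable $V_i=\Phi(\sigma(A_i))$ is uniform, independent of $\Theta$, and a
function of $\bY_i$. Let $F_{i,\theta}$ be the law of $U_i$ given
$\Theta=\theta$, and let $G_{i,\theta}^p$ be its law given also $V_i>p$. Denote
their products over $i$ by $F_\theta$ and $G_\theta^p$, and set
\[
\Lambda_\theta(p)=\sum_i\chi^2(G_{i,\theta}^p\|F_{i,\theta}).
\]
Lemma~\ref{lem:price} and data processing give
\begin{equation}\label{eq:budget}
\int_0^1E\Lambda_\Theta(p)\,\frac{1-p}p\,dp\le E\iota(\Theta)\le R+1.
\end{equation}

Fix $p\in(0,1/2]$ and let $\rho(p)=\min\{\ell:\Phi(\ell)\ge p\}$. Conditioning
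on $V_i>p$ leaves the densities $v_a$ unchanged and forces
$\sigma(A_i)\ge\rho(p)$. By the chain rule,
\[
(1-p)\,I(\bY_i;U_i|\Theta=\theta,V_i>p)\le I(\bY_i;U_i|\Theta=\theta),
\]
so the conditioning at most doubles $\iota$. Apply Lemma~\ref{lem:diffuse} to
$G_\theta^p$ with
\[
\ell=\rho(p)R^{-2},\qquad h=\ell R^{-7/\nu},\qquad\delta=hR^{-3}.
\]
The right side of \eqref{eq:smallball} is then at most $CR^{-2}$, uniformly in
$p$. Since $\Theta$ has a bounded density, Markov's inequality shows that the
set
\[
B=\big\{\theta\in J:\ G_\theta^p\{|\hat\theta-\theta|>\delta\}\ge\tfrac12\big\}
\]
satisfies $\Pr\{\Theta\in B\}\ge1-1/R-CR^{-2}\ge1-2/R$.

We return to the true law by a change of measure. For any event $\mathcal B$,
Cauchy--Schwarz gives
\[
G_\theta^p(\mathcal B)^2
\le F_\theta(\mathcal B)\prod_i\big(1+\chi^2(G_{i,\theta}^p\|F_{i,\theta})\big)
\le F_\theta(\mathcal B)\,e^{\Lambda_\theta(p)}.
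\]
Hence $F_\theta\{|\hat\theta-\theta|>\delta\}\ge\frac14e^{-\Lambda_\theta(p)}$
for $\theta\in B$. By \eqref{eq:convert} and Jensen's inequality conditional on
$\Theta\in B$,
\[
(R+1)D\ge\frac{c\delta^2}{R^2}E\big[e^{-\Lambda_\Theta(p)};\,\Theta\in B\big]
\ge\frac{c\delta^2}{2R^2}\exp\Big(-\frac{E\Lambda_\Theta(p)}{1-2/R}\Big).
\]
Since $\delta=\rho(p)R^{-5-7/\nu}$, there is a constant $C_1$, independent of
$p$, such that
\[
E\Lambda_\Theta(p)\ge\Big(1-\frac2R\Big)\log\frac{\rho(p)^2}{R^{C_1}D}.
\]

Suppose now that $D\le R^{-C_1}e^{-2T}$. We have $\Lambda\ge0$ and
$\rho(p)\le1$, and $\rho(p)>e^{-s}$ exactly when $\Phi(e^{-s})<p$. Therefore
\[
E\Lambda_\Theta(p)\ge2\Big(1-\frac2R\Big)\big(T+\log\rho(p)\big)_+
=2\Big(1-\frac2R\Big)\int_0^T\mathbf 1\{\Phi(e^{-s})<p\}\,ds.
\]
For every $x\in(0,1]$, we have
$\int_0^{1/2}\mathbf 1\{x<p\}\frac{1-p}p\,dp\ge\log(1/x)-2$. Substitution in
\eqref{eq:budget} gives
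\[
R+1\ge\Big(1-\frac2R\Big)\big(\Gamma(T)-4T\big).
\]
For $R\ge8$, this implies $\Gamma(T)-4T\le R+4$. This proves
\eqref{eq:converse} and completes the proof of Theorem~\ref{thm:general}.

\section{Discussion}
\label{sec:disc}
In both models, polynomial decay of the distortion depends on keeping meetings
small. A committee of the critical size can occasionally recognize that it has
located the source very precisely. Where we determine the exact constant, almost
all of the sum rate is spent on saying which committees have done so. The
constant is then set by the rarity of this event, and a fixed number of
additional members does not change it.

Two points about the Clayton copula are unresolved. Below the critical size, our
bounds determine the power of $R$ but differ by a power of $\log R$. When $m^*$
is an integer, we determine the order $\sqrt R$ of the exponent but not its
constant. The density $v_a$ can then spread over many scales, and the constant
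in Theorem~\ref{thm:clayton}(c) jumps as $m^*$ crosses an integer.

As in \cite{BZV,VB,VV}, agents are free and only rate is counted. Our scheme for
uniform noise uses about $1/D$ pairs, up to a logarithmic factor. The tradeoff
with fewer agents is a natural next question, as is the case of overlapping
committees, whose observations are no longer conditionally independent.

\appendix
Lemma~\ref{lem:price} rests on the following inequality, which is not new. It is
the dual form of Onofri's inequality on the sphere \cite{Onofri,CL}, restricted
to axially symmetric functions. We include a direct proof.

\begin{proposition}\label{prop:onofri}
If $\pi$ is a bounded probability density on $(0,1)$ with distribution function
$\Pi$, then
\[
\int_0^1\frac{(\Pi(p)-p)^2}{p(1-p)}\,dp\le\int_0^1\pi(p)\log\pi(p)\,dp.
\]
\end{proposition}
\begin{IEEEproof}
Define the bounded function
\[
\zeta(p)=\frac{\Pi(1-\Pi)}{p(1-p)}=1+\frac{(\Pi-p)(1-2p)-(\Pi-p)^2}{p(1-p)}.
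\]
From $\log x\le x-1$, we get $\int\pi\log\pi\ge\int\pi\log\zeta+1-\int\zeta$. A
change of variables gives $\int\pi\log(\Pi(1-\Pi))\,dp=\int\log(p(1-p))\,dp$.
Hence, integrating by parts,
\[
\int_0^1\pi\log\zeta\,dp=-\int_0^1(\pi-1)\log(p(1-p))\,dp
=\int_0^1\frac{(\Pi-p)(1-2p)}{p(1-p)}\,dp.
\]
The boundary terms vanish because $\pi$ is bounded. Adding $1-\int\zeta$ gives
the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:price}]
For each $u$ with $P_U(u)>0$, the conditional density $\pi_u$ of $V$ given $U=u$
is at most $1/P_U(u)$. Let $\Pi_u$ be its distribution function. By Bayes' rule,
$P_{U|V>p}(u)/P_U(u)=(1-\Pi_u(p))/(1-p)$, so
\[
\chi^2(P_{U|V>p}\|P_U)=\sum_uP_U(u)\frac{(\Pi_u(p)-p)^2}{(1-p)^2}.
\]
Multiply by $(1-p)/p$, integrate, and apply Proposition~\ref{prop:onofri} to
each $\pi_u$. The resulting upper bound is
$\sum_uP_U(u)\int\pi_u\log\pi_u=I(V;U)$.
\end{IEEEproof}
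\end{document}
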